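# A cutting plane algorithm with auxiliary functions and no interior point: exact limits on the growth of penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cutting algorithm of Zabotin and Kazaeva for minimizing a convex function on a convex compact set in $R^n$. Its convergence theorem requires an interior point of the set. We replace this point by any admissible point, lying inside a face of codimension $m$. For increasing penalties that are exact in the limit, the iterations outside any neighbourhood of the solution set satisfy $\sum r_i^{m/2}<\infty$. Here $r_i$ is the distance, truncated at 1, from the centre of the cuts to the boundary of the $i$-th auxiliary epigraph. The case $m=0$ gives the known theorem. For $2\le m<n$ the estimate is exact over all penalties and all solutions of the auxiliary problems that the algorithm allows. If $m=1$, or if the penalties are balanced at the chosen point, subexponential growth of $1/r_i$ suffices for convergence of the values, whereas geometric growth can stall the algorithm.

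## 1. Introduction

Optimization models of technical and economic systems often contain balance equations. Their admissible sets then have no interior points, which is a common reason for solving them with exterior penalties.

Cutting plane methods go back to [1–3]. Zabotin and Kazaeva [4] combined the supporting hyperplane cuts of [3] with exterior penalties. Their Theorem 2 assumes an interior point of the admissible set and penalties that tend to infinity outside the set. It states that every limit point of the approximations is optimal, whatever the tolerances $\Delta_k$ that govern the change of penalty. Later methods of this group drop cuts periodically [5] or keep the main approximations admissible [6].

Methods that linearize the constraints separately, as in [2], need no interior point. Neither does the algorithm of [4] when $\Delta_k\to0$, by an elementary argument recalled in Section 4. We know of no earlier result for the remaining case, in which there is no interior point and the penalty may change at every iteration.

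We treat this case assuming only that one admissible point is known. Theorem 1 bounds the set of iterations that stay away from the solutions, and it contains Theorem 2 of [4]. It gives growth conditions under which the values, and a computable selection of the iteration points, converge. Theorems 2 and 3 show in what sense these conditions are exact. Theorem 2 also shows that without an interior point some exceptional iterations must be allowed, however slowly the penalties tend to infinity.

Conditions of slow parameter change are familiar for proximal penalty methods (e.g., [7]). The use of caps of unit balls in Lemma 1 comes from the polyhedral approximation of convex bodies [8, 9]; see also [10] for adaptive algorithms.

## 2. Problem setting

The problem is
$$\min\{f(x):x\in D\},\tag{1}$$
where $f$ is a convex function on $R^n$ and $D$ is a nonempty convex compact set. Let $f^*$ be its value, $X^*$ its solution set, and $K=\{0,1,\dots\}$. Write $\operatorname{epi}(g,G)=\{(x,\gamma):x\in G,\ \gamma\ge g(x)\}$ and $\operatorname{epi}g=\operatorname{epi}(g,R^n)$. A *penalty* is a finite convex function that is zero on $D$ and positive outside $D$.

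Fix a point $\hat x\in D$ and put
$$E=\{h\in R^n:\hat x\pm\tau h\in D\text{ for some }\tau>0\},\qquad N=E^\perp,\qquad m=\dim N .$$
The subspace $E$ is parallel to the face of $D$ that contains $\hat x$ in its relative interior. Thus $m=0$ exactly when $\hat x\in\operatorname{int}D$, and $m=n-\dim D$ when $\hat x$ is a relative interior point of $D$. We identify $N$ with $N\times\{0\}\subset R^{n+1}$.

A sequence of penalties $P_i$ is *balanced* if there are $\tau_0,R_0\in(0,1]$ such that
$$P_i(\hat x-\tau_0s)\le P_i(\hat x+s)\quad\text{for all } i\in K,\ s\in N,\ \|s\|\le R_0.\tag{2}$$
For example, let $D=\{x:Hx=b,\ \varphi_j(x)\le0,\ j=1,\dots,l\}$, with finite convex $\varphi_j$ and $\varphi_j(\hat x)<0$. The usual penalties
$$P_i(x)=c_i\Big(\|Hx-b\|^p+\sum_j\max\{\varphi_j(x),0\}^p\Big),\qquad p\ge1,\tag{3}$$
are symmetric about $\hat x$ in a fixed neighbourhood of it, so they are balanced.

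## 3. The cutting algorithm and its convergence

Choose $t>f(\hat x)$ and put $v=(\hat x,t)$. Choose a penalty $P_0$. Throughout, $F_i=f+P_i$. Take a convex compact set $D_0\supset D$, a closed convex set $M_0\supset\operatorname{epi}F_0$, a number $\bar\gamma\le\min_{D_0}f$ and positive numbers $\Delta_k$, $k\in K$. Start with $i=k=0$.

1. Take any solution $u_i=(y_i,\gamma_i)$ of
$$\min\{\gamma:(x,\gamma)\in M_i,\ x\in D_0,\ \gamma\ge\bar\gamma\}.\tag{4}$$
Stop if $u_i\in\operatorname{epi}(f,D)$.

2. If $F_i(y_i)-\gamma_i>\Delta_k$, keep $P_{i+1}=P_i$. Otherwise put $i_k=i$, $x_k=y_i$, $\sigma_k=\gamma_i$, increase $k$ by one, and choose a penalty $P_{i+1}\ge P_i$.

3. Find the point $v_i=u_i+\theta_i(v-u_i)$, $\theta_i\in[0,1)$, on the boundary of $\operatorname{epi}F_i$. Choose a unit outer normal $a_i$ to $\operatorname{epi}F_i$ at $v_i$.

4. Put $M_{i+1}=M_i\cap\{u:\langle a_i,u-v_i\rangle\le0\}$, increase $i$ by one, and return to step 1.

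This is the algorithm of [4], except that $\hat x$ need not be interior and the penalties need not increase strictly. Problem (4) is a linear program when $D_0$ and $M_0$ are polyhedral.

Since the functions $F_i$ increase, $\operatorname{epi}F_i\subset M_i$. Hence
$$\bar\gamma\le\gamma_i\le\min_{D_0}F_i\le f^*<t,\qquad \gamma_i\le\gamma_{i+1}.\tag{5}$$
It follows that $u_i\notin\operatorname{int}\operatorname{epi}F_i$. As $v\in\operatorname{int}\operatorname{epi}F_i$, step 3 is well defined. It also follows, as in [4], that $y_i\in X^*$ if the algorithm stops. From now on the process is assumed infinite.

Let $r_i$ be the largest $r\in(0,1]$ such that the ball of radius $r$ about $v$ lies in $\operatorname{epi}F_i$. These numbers do not increase. If $P_i$ has Lipschitz constant $L$ on the unit ball about $\hat x$, then
$$r_i\ge c/(1+L),\tag{6}$$
where $c>0$ depends only on $f$ and $v$.

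Fix $R\ge1$ such that $\|u-v\|\le R$ on $D_0\times[\bar\gamma,t]$. By the definition of $E$ and the continuity of $f$, there is $\bar r\in(0,1]$ with
$$v+e\in\operatorname{epi}(f,D)\quad\text{for all } e\in E\times R^1,\ \|e\|\le\bar r.\tag{7}$$
Put $I_\varepsilon=\{i:\theta_i\ge\varepsilon\}$ for $0<\varepsilon\le1$. Convergence will follow from estimates of these sets.

**Lemma 1.** *Let $\mu\ge1$. Suppose that points $\omega_i\in[-1,1]^\mu$, unit vectors $\nu_i$ and numbers $\delta_i\in(0,1]$, indexed by a subset of $K$, satisfy $\langle\nu_i,\omega_i-\omega_j\rangle\ge\delta_i$ for $i<j$. Then $\sum\delta_i^{(\mu+1)/2}$ is bounded by a constant depending only on $\mu$.*

**Proof.** Consider the caps
$$\{x:\|x-\omega_i\|\le1,\ \langle\nu_i,x-\omega_i\rangle>1-\delta_i\}.$$
If $j>i$ and $\|x-\omega_j\|\le1$, then $\langle\nu_i,x-\omega_i\rangle\le1-\delta_i$. So the caps are pairwise disjoint. They lie in $[-2,2]^\mu$, and the $i$-th cap contains a cylinder of height $\delta_i/2$ and radius $\sqrt{\delta_i/2}$. Comparing volumes proves the lemma. ∎

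**Lemma 2.** *There is a constant $C$, depending only on $n$, $R$ and $\bar r$, such that*
$$\sum_{i\in I_\varepsilon}r_i^{m/2}\le C\varepsilon^{-(n+2-m/2)}.\tag{8}$$

**Proof.** Below, $C$ denotes various constants of this kind. Put
$$w_i=v_i-v=(1-\theta_i)(u_i-v),\qquad \beta_i=a_i/\langle a_i,w_i\rangle .$$
The denominator is positive because $v\in\operatorname{int}\operatorname{epi}F_i$. The $i$-th cut reads $\langle\beta_i,u-v\rangle\le1$, and $\langle\beta_i,w_i\rangle=1$. For $j>i$ the point $u_j$ satisfies this cut, so
$$\langle\beta_i,w_i-w_j\rangle\ge\theta_j.\tag{9}$$

Write $w_i=e_i+s_i$ and $\beta_i=b_i+g_i$, with $e_i,b_i\in E\times R^1$ and $s_i,g_i\in N$. The cut is valid on $\operatorname{epi}F_i$. By the definition of $r_i$ and by (7),
$$\|g_i\|\le1/r_i,\qquad\|b_i\|\le1/\bar r,\qquad|\langle g_i,s_i\rangle|=|1-\langle b_i,e_i\rangle|\le A:=1+R/\bar r.\tag{10}$$

Divide $I_\varepsilon$ into at most $C\varepsilon^{-(n+1-m)}$ *classes*, in each of which $\|e_i-e_j\|\le\varepsilon\bar r/2$. By (9) and (10), indices $i<j$ of one class satisfy
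$$\langle g_i,s_i-s_j\rangle\ge\varepsilon/2.\tag{11}$$
If $m=0$, each class has at most one element, and (8) follows.

Let $m\ge1$ and fix a class. Choose orthonormal coordinates in $N$ and put $\lambda_i=\|s_i\|_\infty\le R$. At most one index of the class has $\lambda_i<\varepsilon r_i/(4m)$. Indeed, two such indices $i<j$ would give $\|s_i-s_j\|<\varepsilon r_i/2$, because $r_j\le r_i$, and this contradicts (10) and (11). Set that index aside. The others satisfy
$$\lambda_i\ge\varepsilon r_i/(4m).\tag{12}$$

Put $\kappa=1+\varepsilon/(4A)$ and $\Lambda_q=R\kappa^{-q}$, $q\in K$. The point $\omega_i=s_i/\lambda_i$ lies on a facet of the cube $[-1,1]^m$. Divide the remaining indices into *groups*, according to this facet and to the number $q$ with $\Lambda_{q+1}<\lambda_i\le\Lambda_q$. For $i<j$ in one group we have $|1-\lambda_j/\lambda_i|\le\varepsilon/(4A)$. Therefore
$$\lambda_j\langle g_i,\omega_i-\omega_j\rangle=\langle g_i,s_i-s_j\rangle-(1-\lambda_j/\lambda_i)\langle g_i,s_i\rangle\ge\varepsilon/4.\tag{13}$$

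Put $\delta_i=\varepsilon r_i/(4m\Lambda_q)$. By (12), $\delta_i\le1$.

If $m=1$, a facet is a single point, so by (13) a group has at most one element.

If $m\ge2$, let $\nu_i$ be the normalized projection of $g_i$ onto the subspace parallel to the facet. By (13), the projection can vanish only for the last index of a group, and for that index any unit vector will do. From (10) and (13) we obtain $\langle\nu_i,\omega_i-\omega_j\rangle\ge\delta_i$ for $i<j$. So Lemma 1 applies with $\mu=m-1$.

In both cases $\sum\delta_i^{m/2}\le C$ over the group, that is,
$$\sum r_i^{m/2}\le C(\Lambda_q/\varepsilon)^{m/2}.$$
There are $2m$ facets, and $\sum_q\Lambda_q^{m/2}\le R^{m/2}/(1-\kappa^{-1/2})\le C/\varepsilon$. Thus one class contributes at most $1+C\varepsilon^{-1-m/2}$. Multiplying by the number of classes gives (8). ∎

**Lemma 3.** *Suppose that $m=1$, or that the penalties are balanced. Then for every $\varepsilon\in(0,1]$ there is $C_\varepsilon$ such that*
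$$|I_\varepsilon\cap[0,T]|\le C_\varepsilon\big(1+\ln(1/r_T)\big)\quad\text{for all }T\in K.\tag{14}$$

**Proof.** We keep the notation of Lemma 2. It suffices to count the indices $i\le T$ of one class. The case $m=0$ is immediate.

If $m=1$, each group has at most one element. By (12), only groups with $\Lambda_q\ge\varepsilon r_T/4$ occur. This gives (14).

Now suppose that (2) holds. Put
$$Q_i=\{s\in N:\|s\|\le R_0,\ F_i(\hat x+s)\le t\},\qquad B_i=Q_i\cap(-Q_i).$$
The sets $B_i$ are convex, symmetric and decreasing. Each contains the ball of radius $R_0r_i$ in $N$ and lies in the ball of radius $R_0$. Validity of the $i$-th cut gives $|\langle g_i,s\rangle|\le1$ on $B_i$.

We claim that $s_i\in C_1B_i$, with $C_1$ independent of $i$. For $s\in Q_i$, condition (2) gives
$$F_i(\hat x-\tau_0s)\le t+f(\hat x-\tau_0s)-f(\hat x+s),$$
and the right side is bounded independently of $i$ and $s$. Since $F_i(\hat x)=f(\hat x)<t$, convexity yields $\tau_1\in(0,1]$ with $-\tau_1Q_i\subset Q_i$ for all $i$. Hence $\tau_1Q_i\subset B_i$.

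Next, the points $v+w_i$ and $v-(\bar r/R)e_i$ lie in $\operatorname{epi}F_i$, the second by (7). So does their convex combination $v+\tau_2s_i$, where $\tau_2=\bar r/(\bar r+R)$. Thus $R_0\tau_2s_i\in Q_i$, which proves the claim.

Divide the indices $i\le T$ of the class into at most $2+m\log_2(1/r_T)$ blocks, in each of which the volumes of the $B_i$ differ by a factor of at most 2. Let $B$ and $B'$ be the largest and the smallest of these sets in one block. By (11), the sets $s_i+(\varepsilon/4)B'$ have disjoint interiors. They all lie in $(C_1+1)B$. So the block has at most $2(4(C_1+1)/\varepsilon)^m$ elements, and (14) follows. ∎

**Lemma 4.** *The index $i_k$ exists for every $k\in K$.*

**Proof.** Otherwise $k$, $F_i$ and $r_i$ are eventually constant. By (8), every $I_\varepsilon$ is then finite, so $\|u_i-v_i\|\le R\theta_i\to0$. The points $v_i$ eventually lie on the graph of one function, which is uniformly continuous on $D_0$. Hence $F_i(y_i)-\gamma_i\to0$. This difference eventually falls below $\Delta_k$, a contradiction. ∎

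**Theorem 1.** *Let $\hat x$ be any point of $D$, let the numbers $\Delta_k>0$ be arbitrary, and suppose that*
$$\lim_{i\to\infty}F_i(x)>f^*\quad\text{for all }x\in D_0\setminus D.\tag{15}$$
*Then for every open set $U\supset X^*\times\{f^*\}$,*
$$\sum_{i:\ u_i\notin U}r_i^{m/2}<\infty.\tag{16}$$
*If $m=1$ or the penalties are balanced, then also*
$$|\{i\le T:u_i\notin U\}|\le C_U\big(1+\ln(1/r_T)\big)\quad\text{for all }T\in K.\tag{17}$$

**Proof.** Suppose that $\theta_i\to0$ and $u_i\to(\bar x,\bar\sigma)$ along a subsequence. The points $v_i=(z_i,F_i(z_i))$ have the same limit along it. For fixed $l$ and $i\ge l$ we have $F_l(z_i)\le F_i(z_i)$. Passing to the limit and using (5), we get
$$F_l(\bar x)\le\bar\sigma\le f^*\quad\text{for all }l\in K.\tag{18}$$
By (15), $\bar x\in D$. Then $f^*\le f(\bar x)\le\bar\sigma\le f^*$, so $\bar x\in X^*$ and $\bar\sigma=f^*$.

The sequence $u_i$ is bounded and $U$ is open. Consequently there is $\varepsilon>0$ such that all but finitely many indices with $u_i\notin U$ belong to $I_\varepsilon$. Lemmas 2 and 3 complete the proof. ∎

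If $m=0$, every term in (16) equals 1. So only finitely many $u_i$ lie outside $U$, and every limit point is optimal. This gives Theorem 2 of [4], with its assumption
$$P_i(x)\to+\infty\quad\text{for all }x\notin D\tag{19}$$
weakened to (15). Little more can be gained here: if $\lim F_i(x)<f^*$ at some $x\in D_0$, then (5) keeps $\gamma_i$ away from $f^*$.

For general $m$ the algorithm can itself pick out good points. Let $j(i)$ be an index $j\le i$ that minimizes $\theta_j+1/(j+1)$.

**Corollary 1.** *Assume (15) and one of the following conditions:*

(a) $\sum_i r_i^{m/2}=\infty$;

(b) *$m=1$ or the penalties are balanced, and $\liminf_{T\to\infty}T^{-1}\ln(1/r_T)=0$.*

*Then $\gamma_i\to f^*$, $\sigma_k\to f^*$, and every limit point of $u_{j(i)}$ belongs to $X^*\times\{f^*\}$.*

**Proof.** By Lemma 2 or Lemma 3, the complement of each $I_\varepsilon$ is infinite. Hence $\theta_{j(i)}\to0$ and $j(i)\to\infty$. The first part of the proof of Theorem 1 gives the assertion about limit points. Since $\gamma_i$ is monotone, it converges to $f^*$. ∎

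For the penalties (3), condition (b) holds whenever the coefficient in force at iteration $i_k$ is $e^{o(k)}$. This follows from (6) and $i_k\ge k$.

## 4. Exactness of the conditions and discussion

Suppose that the penalty in force at iteration $i_k$ has Lipschitz constant $O(L_k)$ on the unit ball about $\hat x$, where $L_k\ge1$. Under (15), relations (6) and (16) show that the indices $k$ with $(x_k,\sigma_k)\notin U$ satisfy $\sum L_k^{-m/2}<\infty$. We now show that any set of indices with this property can be exceptional.

**Theorem 2.** *Let $2\le m<n$, and let $L_k\ge1$ be nondecreasing with $L_k\to\infty$. Let $S\subset K$ and the numbers $\Delta_k>0$ satisfy*
$$\sum_{k\in S}L_k^{-m/2}<\infty,\qquad\inf_{k\in S}\Delta_k>0.$$
*Then there are a problem (1) with $\dim D=n-m$, a relative interior point $\hat x$ of $D$, and a run of the algorithm with these properties:*

- *$i_k=k$ for all $k$;*
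- *the penalties increase strictly outside $D$, satisfy (19), and have Lipschitz constants $O(L_k)$;*
- *$\operatorname{dist}(x_k,X^*)\ge1/4$ for all $k\in S$;*
- *if $S=K$, then $\sigma_k$ is a constant smaller than $f^*$.*

**Proof.** Multiplying $f$, the penalties, $t$, $\bar\gamma$ and the $\Delta_k$ by one positive constant only rescales the $\gamma$-axis of a run. So we may assume $\Delta_k\ge12$ for $k\in S$.

*Construction of the directions.* Define $q(k)$ by $2^{q(k)}\le L_k<2^{q(k)+1}$. Let $l_q$ be the number of $k\in S$ with $q(k)=q$. Then $\sum l_q2^{-qm/2}<\infty$. A convergent positive series remains convergent when its terms are multiplied by factors tending to infinity slowly enough. Hence there is a nonincreasing sequence $h_q\to0$, with $2^{-q/2}\le h_q\le1$, such that the numbers $\delta_q=2^{-q}/h_q\le2^{-q/2}$ satisfy
$$\sum_q l_q\delta_q^{m/2}<\infty .$$

The unit sphere of $R^{m-1}$ contains at least $c\,\delta_q^{-(m-2)/2}$ vectors whose pairwise inner products are at most $1-\delta_q$, where $c>0$ depends only on $m$. Split the indices $k\in S$ with $q(k)=q$ into at most $1+c^{-1}l_q\delta_q^{(m-2)/2}$ consecutive blocks, so that the indices of each block receive distinct vectors $\nu_k$ of this family. Give each such block the weight $\delta_q$. The total weight of all blocks is finite; denote it by $W-2$.

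Let $\rho_k$ be 1 plus the total weight of the block of $k$ and of all later blocks. For $k<j$ in $S$,
$$\rho_k-\rho_j\langle\nu_k,\nu_j\rangle\ge\delta_{q(k)}.$$
Within one block this follows from $\rho_k=\rho_j\ge1$. For different blocks it follows from $\rho_k-\rho_j\ge\delta_{q(k)}$.

For $k\in S$ and $q=q(k)$, define vectors of $R^m$ by
$$s_k=h_q(\rho_k\nu_k,\,1),\qquad g_k=6\cdot2^q(\nu_k,\,\delta_q-\rho_k).$$
They satisfy
$$\langle g_k,s_k\rangle=6,\qquad\langle g_k,s_j\rangle\le0\ \ (j\in S,\ j>k),\qquad\|s_k\|\le Wh_q,\qquad\|g_k\|\le6WL_k.\tag{20}$$

*The problem.* Write $x=(\xi,s)\in R^{n-m}\times R^m$, and let $\mathbf e$ be the first coordinate vector of $R^{n-m}$. Put
$$D=[-1,1]^{n-m}\times\{0\},\qquad f(x)=\min\{\xi_1,0\}^2+\max\{\xi_1-3/4,\,0\}.$$
Then $f^*=0$ and $X^*=\{x\in D:0\le\xi_1\le3/4\}$. Take $\hat x=0$, $t=1$, $D_0=[-W,W]^n$ and $M_0=R^{n+1}$. Take $\bar\gamma=-1$ if $S=K$, and $\bar\gamma=0$ otherwise. With $\tau_k=2-1/(k+1)$, put
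$$P_k(x)=\tau_k\max\Big\{\frac{\operatorname{dist}(x,D)}{Wh_{q(k)}},\ \ \langle g_j,s\rangle-1\ \ (j\in S,\ j\le k)\Big\}.$$
These penalties have the stated properties.

*The run.* Every iterate will have $\gamma_k=\bar\gamma$. It therefore solves (4) as soon as it satisfies the earlier cuts.

For $k\in S$ take $y_k=(\mathbf e,s_k)$. The segment $[v,u_k]$ consists of the points $(\eta y_k,\ 1-\eta(1-\bar\gamma))$, $0\le\eta\le1$. By (20), at $\eta y_k$ the distance term in $P_k$ is at most $\eta$, the $k$-th affine term equals $6\eta-1$, and the earlier affine terms are at most $-1$.

At $\eta=1/5$ we have $F_k<2/5$, while the height of the segment is at least $3/5$. At $\eta=1/3$ we have $F_k\ge1$, while the height is less than 1. So $v_k$ corresponds to some $\eta\in(1/5,1/3)$. Near that point $f$ vanishes and the $k$-th affine term alone gives the maximum. The cut is therefore
$$\gamma\ge\tau_k(\langle g_k,s\rangle-1).\tag{21}$$
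Also $F_k(y_k)-\gamma_k\le1/4+10+1<\Delta_k$.

For $k\notin S$ take $y_k=(-\zeta_k\mathbf e,0)$, where $0<\zeta_k\le1$ and $\zeta_k^2\le\Delta_k$. Then $F_k(y_k)-\gamma_k\le\Delta_k$. The point $v_k$ has first coordinate $-\zeta_k'$ with $\zeta_k'>0$. As $F_k\ge f$, with equality on $D$, we may choose the cut
$$\gamma\ge-2\zeta_k'\xi_1-(\zeta_k')^2.\tag{22}$$
We also require $\zeta_k\le\zeta_j'/2$ for all earlier $j\notin S$.

By (20), the right side of (21) is at most $-1$ at every later iterate. Inequality (22) holds at every later iterate, since there $\gamma=0$ and $\xi_1\ge-\zeta_k'/2$. No iterate lies in $\operatorname{epi}(f,D)$. Thus we have an infinite run with $i_k=k$, and it has the required properties. ∎

Together with Theorem 1, this determines exactly which tolerances and growth rates are safe.

**Corollary 2.** *Fix $2\le m<n$, positive numbers $\Delta_k$, and a nondecreasing sequence $1\le L_k\to\infty$. Consider all problems and infinite runs with this value of $m$ in which (19) holds and the penalty in force at iteration $i_k$ has Lipschitz constant $O(L_k)$ on the unit ball about $\hat x$.*

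(i) *The relation $\sigma_k\to f^*$ holds in all these runs if and only if $\liminf\Delta_k=0$ or $\sum_kL_k^{-m/2}=\infty$.*

(ii) *Every limit point of $(x_k,\sigma_k)$ is optimal in all these runs if and only if $\Delta_k\to0$.*

**Proof.** Suppose that $\Delta_k\to0$ and $(x_k,\sigma_k)\to(\bar x,\bar\sigma)$ along a subsequence. For $i_k\ge l$ we have $F_l(x_k)\le F_{i_k}(x_k)\le\sigma_k+\Delta_k$. This gives (18), so the limit is optimal. Sufficiency in (ii) follows. Since $\sigma_k$ is monotone, so does sufficiency of the first condition in (i). The second condition in (i) is sufficient by (6) and Corollary 1.

If both conditions in (i) fail, apply Theorem 2 with $S=K$. If $\Delta_k\not\to0$, apply it with an infinite set $S$ on which $\Delta_k$ is bounded away from zero, chosen so sparse that $\sum_SL_k^{-m/2}<\infty$. ∎

The construction in Theorem 2 uses specially built penalties and the free choice among solutions of (4). Both are allowed in [4]. We do not claim that the exponent $m/2$ remains exact for a fixed rule of choosing the solution. The next result uses ordinary power penalties, which are balanced.

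**Theorem 3.** *Let $p>1$, $q>1$ and $q^n>p/(p-1)$. For $D=\{0\}\subset R^n$ there are a linear function $f$ and a run of the algorithm with constant $\Delta_k$ in which*
$$i_k=k,\qquad P_k(x)=c_0q^{pk}\|x\|^p,\qquad\lim\sigma_k=f^*-1.$$
*The numbers $r_k$ lie between two positive multiples of $q^{-k}$. For $n=1$ the run can be chosen so that every problem (4) has a unique solution.*

**Proof.** Since $q^{-n}<(p-1)/p$, there are $\alpha>1$ and $\eta\in(0,1)$ with
$$\eta\,\frac{(p-1)\alpha-1}{p\alpha}=q^{-n}.$$
Put $t=(\alpha+\eta)/(1-\eta)$, $c_0=\alpha\eta^{-p}$ and $\Delta_k=c_0+1$. Take $f=0$, $D_0=[-1,1]^n$, $M_0=R^{n+1}$ and $\bar\gamma=-1$.

Let $y_k$ be $q^{-k}$ times the $j$-th coordinate vector, where $j\equiv k\pmod n$, and let $\gamma_k=-1$. Then $F_k(y_k)-\gamma_k=\Delta_k$. Moreover, $P_k(\eta y_k)=\alpha=t-\eta(t+1)$, so $v_k=(\eta y_k,\alpha)$. Writing $x^{(j)}$ for the $j$-th coordinate of $x$, the cut is
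$$\gamma\ge p\alpha\eta^{-1}q^kx^{(j)}-(p-1)\alpha .$$
At $\gamma=-1$ it reads $x^{(j)}\le q^{-k-n}$, and all later points satisfy it. Thus we have a run with $\sigma_k=-1=f^*-1$.

For $n=1$, take instead $f(x)=-x$, $M_0=\{(x,\gamma):\gamma\ge-1-x\}$ and $\bar\gamma=-2$. The map $(x,\gamma)\mapsto(x,\gamma-x)$ carries the points and cuts above to those of the new problem. All the cuts still have positive slope, and the $k$-th cut meets the line $\gamma=-1-x$ at $x=q^{-k-1}$. Hence (4) has the unique solution $(q^{-k},-1-q^{-k})$ at iteration $k$, and $\sigma_k\to-1$.

In both cases the estimate of $r_k$ follows from $P_k(x)=P_0(q^kx)$. ∎

Taking $n=1$ and $p$ large, we obtain examples with $q$ arbitrarily close to 1. So the zero in condition (b) of Corollary 1 cannot be replaced by any positive number, and the logarithm in (17) has the right order.

For the quadratic penalty, multiplying the coefficient by any fixed factor above 4 can prevent convergence of the values already on the line. Any factor above 1 can do so in a sufficiently large dimension. By contrast, subexponential growth of the coefficient in (3) to infinity gives the conclusions of Corollary 1 for every choice of the tolerances $\Delta_k$.

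## References

[1] Cheney E W and Goldstein A A 1959 Newton's method for convex programming and Tchebycheff approximation *Numer. Math.* vol 1 pp 253–268

[2] Kelley J E 1960 The cutting-plane method for solving convex programs *J. Soc. Indust. Appl. Math.* vol 8 no 4 pp 703–712

[3] Veinott A F 1967 The supporting hyperplane method for unimodal programming *Oper. Res.* vol 15 no 1 pp 147–152

[4] Zabotin I Ya and Kazaeva K E 2016 One cutting plane algorithm using auxiliary functions *IOP Conf. Ser.: Mater. Sci. Eng.* vol 158

[5] Zabotin I Ya and Kazaeva K E 2019 A version of the penalty method with approximation of the epigraphs of auxiliary functions *Uchenye Zapiski Kazanskogo Universiteta Ser. Fiz.-Matem. Nauki* vol 161 no 2 pp 263–273

[6] Zabotin I Ya, Kazaeva K E and Shul'gina O N 2023 A cutting-plane method with internal iteration points for the general convex programming problem *Uchenye Zapiski Kazanskogo Universiteta Ser. Fiz.-Matem. Nauki* vol 165 no 3 pp 208–218

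[7] Cabot A 2005 Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization *SIAM J. Optim.* vol 15 no 2 pp 555–572

[8] Dudley R M 1974 Metric entropy of some classes of sets with differentiable boundaries *J. Approx. Theory* vol 10 pp 227–236

[9] Bronshtein E M and Ivanov L D 1975 The approximation of convex sets by polyhedra *Siberian Math. J.* vol 16 pp 852–853

[10] Kamenev G K 1992 A class of adaptive algorithms for approximating convex bodies by polyhedra *Comput. Math. Math. Phys.* vol 32 no 1 pp 114–127
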